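\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rt}{R^{\mathrm{top}}}
\newcommand{\Rb}{R^{\mathrm{bot}}}

\title{Entrywise Accuracy for Graph-Guided Fused Lasso:\\
A Sharp Exponent for Every Design of Full Column Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the individual coefficients of graph-guided fused lasso
(GFlasso) can be computed as the number $K$ of tasks grows. The regularization
parameters and the design $X\in\R^{N\times J}$ are fixed, $X$ has full column
rank, and the output graph has bounded degree. The analysis of Chen, Kim, Lin,
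Carbonell and Xing bounds the entrywise bias of smoothing with parameter $\mu$
by $O(\sqrt{\mu K})$, while their implementation keeps $\mu$ independent of $K$.
We show that the correct exponent of $K$ is $1/p_*$, where $p_*\in(2,\infty]$ is
the supremum of the $p$ for which $X^TX$ is accretive in a weighted $\ell_p$
norm. When $p_*$ is finite and the degree bound is at least $2J+3$, the
worst-case bias is $\Theta(\sqrt\mu\,K^{1/p_*})$, and the best worst-case error
after $t$ rounds of communication along the graph is $\Theta(K^{1/p_*}/t)$. These
rates hold for $\mu^{-1/2}$ and $t$ between $K^{1/p_*}$ and a small multiple of
$K$. A restarted version of their method attains the second rate up to a
logarithmic factor. The exponent vanishes exactly when $X^TX$ is diagonally
dominant after rescaling. It comes arbitrarily close to $1/2$ with three inputs,
and it tends to $1-1/(2\alpha)$ for Gaussian designs with $J\approx N^\alpha$,
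$1/2<\alpha<1$.
\end{abstract}

\section{Introduction}

In sparse multi-task regression, the fitted coefficients are usually read one at
a time. A genetic association study, for example, reports which marker affects
which trait. An algorithm with a small average error over thousands of traits can
still report a strong association where the estimator itself has none. It is
therefore natural to measure accuracy by the largest error in any coefficient.

We study this question for graph-guided fused lasso (GFlasso), which couples $K$
regressions with a common design through a graph on the outputs. Chen et
al.~\cite{Chen10} solve GFlasso by smoothing the penalty with a parameter $\mu$
and running an accelerated gradient method~\cite{Nesterov05}. Their guarantee
concerns the objective value. For a fixed design of full column rank and a graph
of bounded degree, it yields entrywise error $\delta$ if
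$\mu\asymp\delta^2/K$. With restarts, or with an accelerated primal-dual
method~\cite{CP11}, this accuracy takes about $\sqrt K/\delta$ iterations. In
practice, Chen et al.\ recommend a value of $\mu$ that does not depend on the
problem size. That choice does control the mean squared error per coefficient.
It leaves open whether the factor $\sqrt K$ is needed for a single coefficient.

Our contribution has two parts. First, we attach to each design of full column
rank an exponent $p_*\in(2,\infty]$. We prove that $\sqrt K$ can be replaced by
$K^{1/p_*}$, and by $K^{o(1)}$ if $p_*=\infty$. Second, for every such design with
$p_*<\infty$, we construct unweighted graphs of degree at most $2J+3$ on which
this factor is attained up to a constant. Here $J$ is the number of inputs. The
same factor governs the bias of smoothing, the sensitivity of the exact estimator
to its data, and the influence of distant tasks. Consequently, for a small fixed
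$\delta$, the largest safe smoothing parameter is of order $\delta^2K^{-2/p_*}$.
Every method that moves information across one edge per iteration needs
$\Omega(K^{1/p_*}/\delta)$ iterations. For any fixed $\mu$ and large $K$, there are
instances in which all GFlasso coefficients are zero, while the smoothed solution
has an entry whose size is bounded below independently of $\mu$.

Earlier lower bounds for first-order methods on such problems concern the
objective value. They use either a general linear operator~\cite{OX21,XD26} or
the limited speed at which information crosses a network~\cite{Jung18,Scaman18}.
We use the latter principle too. Entrywise analyses of fused lasso are available
for separable losses on chains and grids~\cite{ZC22,Zhang26}, and Chatterjee and
Ghoshal~\cite{CG26} give exact pointwise formulas on every graph. Separability
provides a comparison principle, which correlated inputs destroy. Results on decay
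of sensitivity in network optimization~\cite{RT19,SAZ22} rest on smoothness or
constraint regularity that the fusion penalty does not supply uniformly. We know
of no earlier result that identifies how the entrywise behavior depends on the
design.

Our techniques are closer to elliptic regularity theory, where
Meyers~\cite{Meyers63} showed that energy estimates extend to some, but in general
not all, exponents $p>2$. Our condition on the design is a finite-dimensional
relative of $L^p$-dissipativity and $p$-ellipticity~\cite{CM05,CD20}, and of the
weighted logarithmic norms used in control~\cite{PDB22}. The upper bound combines
complete accretivity~\cite{BC91}, a Caccioppoli-type cutoff, and the splitting that
underlies real interpolation~\cite{BL76}. The power-law profile in the lower bound
is in the spirit of Faraco's staircase laminates~\cite{Faraco03}.

Section 2 fixes notation, and Section 3 defines the exponent. Section 4 gives the
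matching bounds and their consequences for iteration complexity. Section 5 works
out examples, and Section 6 concludes. The longer proofs are in the Appendix.

\section{Preliminary: GFlasso and Its Smooth Approximation}

Let $X\in\R^{N\times J}$ hold the inputs and $Y\in\R^{N\times K}$ the outputs. Put
$\Sigma=X^TX$ and $Z=X^TY$. We assume throughout that
$\sigma=\lambda_{\min}(\Sigma)>0$. The output graph $G=(V,E)$ has $K$ vertices,
maximum degree at most $d$, where $d\ge1$, and nonzero edge weights
$r_e\in[-1,1]$. Distances in $G$ count edges. For a matrix, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are the entrywise norms, and $B_k$ is the $k$-th column of $B$.

Following~\cite{Chen10}, let $H\in\R^{K\times|E|}$ have the column
$|r_e|(\mathbf e_m-\sign(r_e)\mathbf e_l)$ for the edge $e=(m,l)$, and let
$C=(\lambda I,\gamma H)$ with $\lambda\ge0$ and $\gamma>0$. For $\mu\ge0$ define
\begin{gather*}
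f_\mu(B)=\max_{\|A\|_\infty\le1}\ \langle A,BC\rangle-\frac\mu2\|A\|_F^2,\\
\hB_\mu(Z)=\argmin_{B\in\R^{J\times K}}\
\frac12\langle B,\Sigma B\rangle-\langle Z,B\rangle+f_\mu(B).
\end{gather*}
Since $f_0(B)=\|BC\|_1$, the matrix $\hB_0(Z)$ is the GFlasso estimator. For
$\mu>0$, $\hB_\mu(Z)$ is the limit of Algorithm 1 of~\cite{Chen10}. Every $Z$
arises from some $Y$, namely $Y=X\Sigma^{-1}Z$.

We have $B=\hB_\mu(Z)$ if and only if
\begin{equation}\label{eq:kkt}
\Sigma B+AC^T=Z,\qquad
\begin{cases}
A=S(BC/\mu)&\text{if }\mu>0,\\
A\in\operatorname{Sign}(BC)&\text{if }\mu=0,
\end{cases}
\end{equation}
for some $A$. Here $S$ clips each entry to $[-1,1]$, and $\operatorname{Sign}$ is
the subdifferential of the absolute value, taken entrywise. Strong convexity gives
\begin{equation}\label{eq:l2}
\|\hB_\mu(Z')-\hB_\mu(Z)\|_F\le\|Z'-Z\|_F/\sigma\qquad(\mu\ge0).
\end{equation}

\section{The Critical Exponent of a Design}

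Write $\varphi_p(u)=|u|^{p-2}u$. Let $\cP(\Sigma)$ be the set of real $p\ge2$ for
which there are weights $w_1,\dots,w_J>0$ with
\begin{equation}\label{eq:acc}
\sum_{j=1}^J w_j\,\varphi_p(x_j)\,(\Sigma x)_j\ge0\qquad\text{for all }x\in\R^J.
\end{equation}
This says that $\Sigma$ is accretive in the norm $(\sum_jw_j|x_j|^p)^{1/p}$.
Clearly $2\in\cP(\Sigma)$. The \emph{critical exponent} of the design is
\[
p_*=\sup\cP(\Sigma).
\]
Rescaling the columns of $X$ only changes the weights, so it leaves $p_*$
unchanged.

The next lemma shows that a finite $p_*$ comes with two certificates. The weights
give our upper bound, and the vectors in~\eqref{eq:wit} give our lower bound.

\begin{lemma}\label{lem:wit}
Suppose $p_*<\infty$. Then $p_*\in\cP(\Sigma)$ and $p_*>2$. Moreover, there are
nonzero vectors $x^1,\dots,x^\nu\in\R^J$, with $1\le\nu\le J+1$, such that
\begin{equation}\label{eq:wit}
\sum_{a=1}^\nu\varphi_{p_*}(x^a_j)\,(\Sigma x^a)_j\le0
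\qquad\text{for every }j.
\end{equation}
\end{lemma}

The proof is a minimax argument and is given in the Appendix.

\section{Entrywise Accuracy of the Proximal-Gradient Method}

\subsection{An Upper Bound}

One inequality covers perturbed data, smoothing, and arbitrary changes to the data
of distant tasks.

\begin{theorem}\label{thm:upper}
Let $p\in\cP(\Sigma)$ with $p>2$. Let $\mu\ge0$ and $t\in[1,\infty]$, and let $k_0$
be a task. Suppose that $\|Z'_k-Z_k\|_\infty\le\eta$ whenever
$\dist(k,k_0)\le t$. Then
\[
\big\|\hB_\mu(Z')_{k_0}-\hB_0(Z)_{k_0}\big\|_\infty
\le\kappa\,K^{1/p}\Big(\eta+\sqrt{\mu d}+\frac{\gamma d}{t}\Big),
\]
where $\kappa$ depends only on $\Sigma$ and $p$.
\end{theorem}

By Lemma~\ref{lem:wit} we may take $p=p_*$ when it is finite. Otherwise $p$ may be
taken arbitrarily large.

The idea is to test~\eqref{eq:kkt} against an odd increasing function of the
error, since the exact penalty contributes a term of favorable sign for every such
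function. At $p=p_*$ the natural choice $w_j\varphi_p$ fails,
because~\eqref{eq:acc} has no slack. We use a function that grows like
$\varphi_p$ below a level $T$ and linearly above it. The linear part draws on the
strong convexity of the loss and bounds the number of errors larger than $2T$. The
details are in the Appendix.

\subsection{A Reformulation in Terms of Flows}

All of our examples have $r_e=1$ on every edge. A \emph{flow} is a matrix
$F\in\R^{J\times|E|}$, where $F_{je}$ is the amount sent in row $j$ from $m$ to $l$
along $e=(m,l)$. Thus $(FH^T)_{jk}$ is the net outflow from $k$ in row $j$. Given
$\Delta\in\R^{J\times K}$, we call $\Delta_{jk}$ the \emph{height} of $k$ in row
$j$. The flow is \emph{downhill} at $(j,e)$ if $F_{je}(\Delta H)_{je}\ge0$. This
holds in particular if $F_{je}=0$ or if the two ends have equal height. The
\emph{residual} of $(\Delta,F)$ is
\[
R=\Sigma\Delta+FH^T.
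\]

\begin{lemma}\label{lem:real}
Let $\mu\ge0$ and $\|F\|_\infty\le\gamma/2$. Suppose that at each $(j,e)$, either
$F$ is downhill or $\gamma|(\Delta H)_{je}|\le\mu/2$. Then there is $Z$ with
$\|Z\|_\infty\le\lambda+\gamma d$ such that
\[
\hB_0(Z)=0\qquad\text{and}\qquad\hB_\mu(Z+R)=\Delta.
\]
\end{lemma}

\begin{proof}
Let $A'=S(\Delta C/\mu)$ if $\mu>0$, and $A'=\sign(\Delta C)$ if $\mu=0$, where
$\sign(0)=0$. Put $A=A'-(0,F/\gamma)$ and $Z=AC^T$. At each $(j,e)$, either
$A'_{je}F_{je}\ge0$ or $|A'_{je}|\le1/2$. Hence $\|A\|_\infty\le1$. This bounds $Z$,
and~\eqref{eq:kkt} gives $\hB_0(Z)=0$. Finally $\Sigma\Delta+A'C^T=Z+R$, which
is~\eqref{eq:kkt} for the second claim.
\end{proof}

For $\mu=0$, this is a form of the data shift that turns total variation into a
one-sided penalty; see~\cite[Lemma 1.3]{CG26}. It reduces our task to finding large
heights with a small residual. We call the following construction the
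\emph{amplifier}.

\begin{lemma}\label{lem:amp}
Suppose $p=p_*<\infty$, and let $\nu$ be as in Lemma~\ref{lem:wit}. There is
$M\ge1$, depending only on $\Sigma$, with the following property. For every
$n\ge1$ there are a graph of maximum degree at most $2J+1$ whose vertices form
$\nu n$ mirror pairs, heights $\Delta$, and an everywhere downhill flow $F$ with
$\|F\|_\infty\le M$ and residual $\Rt+\Rb$, such that:
\begin{enumerate}
\item[(i)] for each $i\le n$, at least $i$ entries of $\Delta$ have absolute value
at least $i^{-1/p}/M$;
\item[(ii)] $\|\Rt\|_F\le M$;
\item[(iii)] the columns of $\Rb$ at a mirror pair sum to zero, and whenever
$\Rb_{jk}\ne0$, both $|\Rb_{jk}|$ and $|\Delta_{jk}|$ are at most $Mn^{-1/p}$.
\end{enumerate}
\end{lemma}

The columns of $\Delta$ are the vectors $\pm i^{-1/p}x^a$. In each row we sort the
tasks by height and join them by a path. Up to a bounded error,
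inequality~\eqref{eq:wit} says that the tasks above any height supply at least as
much flow as they absorb. The full proof is in the Appendix.

\subsection{A Matching Lower Bound}

Each of the three terms in Theorem~\ref{thm:upper} is attained.

\begin{theorem}\label{thm:lower}
Suppose $p_*<\infty$. There are $c>0$ and $K_0$, depending only on $\Sigma$, such
that the following holds for all $K\ge K_0$, $\lambda\ge0$ and $\gamma>0$. In each
case below there are a graph on $K$ tasks, with unit weights and maximum degree at
most $2J+3$, and data $Z$ with $\hB_0(Z)=0$, that have the stated property.
\begin{enumerate}
\item[(a)] Given $\mu$ with $\sqrt\mu\ge\gamma/(cK)$:
\[
\|\hB_\mu(Z)\|_\infty\ge c\min\{\gamma,\ \sqrt\mu\,K^{1/p_*}\}.
\]
\item[(b)] Given $\eta>0$: there is $Z'$ with $\|Z'-Z\|_\infty\le\eta$ and
\[
\|\hB_0(Z')\|_\infty\ge c\min\{\gamma,\ \eta K^{1/p_*}\}.
\]
\item[(c)] Given an integer $1\le t\le cK$: there are a task $k_0$ and data $Z'$,
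equal to $Z$ on all tasks within distance $t$ of $k_0$, with
\[
\|\hB_0(Z')_{k_0}\|_\infty\ge c\gamma\min\{1,\ K^{1/p_*}/t\}.
\]
\end{enumerate}
All entries of $Z$ and $Z'$ have absolute value at most $\lambda+(2J+4)\gamma$.
\end{theorem}

The proof has two further ingredients. The source $\Rt$ can be removed, since its
effect is bounded in Frobenius norm while $\sum_ii^{-2/p}$ diverges. The source
$\Rb$ can be delivered through long paths. In (c) these paths are driven by distant
data. In (a) they are driven by the smoothing itself, which lets flow climb a
gentle slope.

Fix $\gamma$, a degree bound $d\ge2J+3$, and an accuracy $\delta$ with
$\gamma K^{1/p_*-1}\le\delta<c\gamma$. By Theorems~\ref{thm:upper}
and~\ref{thm:lower}(a), the largest $\mu$ that keeps the entrywise bias at most
$\delta$ on all instances satisfies
\[
\mu\asymp\delta^2K^{-2/p_*}.
\]
Both theorems also hold if only the fusion term is smoothed, as in~\cite{Chen12}.
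The proofs are the same, with the $\mu=0$ rule used in the first $K$ columns of
$A'$.

\subsection{Complexity}

For an integer $t\ge1$, call an algorithm \emph{$t$-local} if its output for each
task $k$ is a function of $\Sigma$, $G$, $\lambda$, $\gamma$, shared random bits,
and the columns $Z_l$ with $\dist(l,k)\le t$. No limit is placed on computation.
Multiplication by $\Sigma$ acts within a task, and a product with $C$ followed by
an entrywise map and a product with $C^T$ reaches only its neighbors. Hence $t$
iterations of Algorithm 1 of~\cite{Chen10} are $t$-local. The same holds for the
subgradient method and the methods of~\cite{CP11,Chen12}, with any preset
parameters.

\begin{theorem}\label{thm:comp}
Fix $\Sigma$, $\lambda$, $\gamma$ and $d\ge2J+3$; implied constants may depend on
these and on $p$. Consider all instances with $K$ tasks, maximum degree at most
$d$, and $\|Z\|_\infty\le\lambda+(d+1)\gamma$. Let $0<\delta\le1$.
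\begin{enumerate}
\item[(a)] For $p\in\cP(\Sigma)$ with $p>2$, Algorithm 1 of~\cite{Chen10}, run with
restarts and a suitable $\mu\asymp\delta^2K^{-2/p}$, finds $B$ with
$\|B-\hB_0(Z)\|_\infty\le\delta$ in $O(K^{1/p}\delta^{-1}\log(2K/\delta))$
iterations.
\item[(b)] Suppose $p_*<\infty$, $K\ge K_0$ and $\delta<c\gamma/2$, with $c$ and
$K_0$ from Theorem~\ref{thm:lower}. The least $t$ for which some $t$-local algorithm
reaches this accuracy with probability greater than $1/2$ on every instance is
$\Theta(\min\{K,\ K^{1/p_*}/\delta\})$.
\end{enumerate}
\end{theorem}

Line searches and adaptive restarts do not avoid the lower bound. Suppose one of
the methods above chooses its step sizes, momentum coefficients, smoothing
parameters and restart times by inspecting the whole instance. Run it on the
disjoint union of the two instances in Theorem~\ref{thm:lower}(c), and freeze the
scalars that it selects. The resulting iteration is local and treats both halves
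by the same formulas. After $t$ iterations it therefore gives the same output at
the two copies of $k_0$.

Theorem~\ref{thm:comp}(b) does not apply to methods with global steps, such as
linear system solves or maximum flow computations~\cite{CD09,CKL22}.

\subsection{Graphs Estimated from Output Correlations}

Chen et al.\ obtain $G$ by thresholding the sample correlations of $Y$. Our
examples can be made to arise in this way, given enough samples. Let $X$ be
centered, with $X^TX=\Sigma$ and $N\ge J+K+1$. Let $G$ be an unweighted graph of
maximum degree at most $d$ with adjacency matrix $A_G$, and put $r=1/(d+1)$. Then
$I+rA_G$ is positive definite. So for any $Z$ and large $s$ we can write
\[
s(I+rA_G)-Z^T\Sigma^{-1}Z=Q^TQ,
\]
where the columns of $Q\in\R^{N\times K}$ are centered and orthogonal to those of
$X$. The centered outputs $Y=X\Sigma^{-1}Z+Q$ satisfy $X^TY=Z$ and
$Y^TY=s(I+rA_G)$. Any threshold in $(0,r)$ returns $G$ with all weights equal to
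$r$. Theorem~\ref{thm:lower} then applies with $\gamma r$ in place of $\gamma$.

\section{Examples}

We first identify the designs for which no power of $K$ is lost. The condition is
a weak form of the scaled diagonal dominance used in the analysis of message
passing~\cite{MVR10}.

\begin{proposition}\label{prop:sdd}
We have $p_*=\infty$ if and only if there are $h_1,\dots,h_J>0$ with
$\Sigma_{jj}h_j\ge\sum_{i\ne j}|\Sigma_{ij}|h_i$ for every $j$.
\end{proposition}

This includes all orthogonal designs. Taking $h_j=\Sigma_{jj}^{-1/2}$, it also
includes all designs with $J\le2$.

\subsection{Equally Correlated Inputs}

Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0<\rho<1$ and $J\ge3$. The
condition of Proposition~\ref{prop:sdd} holds with $h=\mathbf 1$ if
$\rho\le1/(J-1)$, and summing over $j$ shows that it fails otherwise. Thus $p_*$ is
finite exactly when $\rho>1/(J-1)$.

Now take $J=3$. Averaging~\eqref{eq:acc} over permutations, we may assume equal
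weights. The vector $x=(1,-s,-s)$, with $1/2<s<1$, violates~\eqref{eq:acc} whenever
\[
\frac{1-\rho}{\rho}<\frac{(2s-1)(1-2s^{p-1})}{1+2s^p}.
\]
This inequality persists as $p$ increases, so it implies $p_*\le p$. With $s=2/3$
and $p=4$ its right side is $11/113$. Hence three inputs with correlation $0.92$
already force a factor of at least $K^{1/4}$. For any $p>2$, the right side is
positive when $1/2<s<2^{-1/(p-1)}$. Therefore $p_*\to2$ as $\rho\to1$. No exponent
smaller than the $1/2$ obtained from~\cite{Chen10} is valid for all designs, even
with three inputs and graphs of degree at most nine.

\subsection{Gaussian Inputs}

A large exponent does not require an ill-conditioned design. In the next example
the condition number of $\Sigma$ tends to one.

\begin{proposition}\label{prop:gauss}
Fix $0<\alpha<1$. Let $J=\lfloor N^\alpha\rfloor$, and let $X$ have independent
standard Gaussian entries. As $N\to\infty$,
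\[
\frac1{p_*}\longrightarrow\max\Big\{0,\ 1-\frac1{2\alpha}\Big\}
\quad\text{in probability.}
\]
\end{proposition}

This describes the exponent only. The constants in Section 4 depend on $\Sigma$,
so those rates concern a design that is held fixed while $K$ grows.

\section{Conclusions}

For each design of full column rank, we found the exact power of $K$ that
separates average accuracy from entrywise accuracy in GFlasso on graphs of bounded
degree. It is always smaller than the $1/2$ given by the analysis of Chen et al.
It is positive unless the Gram matrix is diagonally dominant after rescaling. When
it is positive, no size-independent smoothing parameter keeps every coefficient
accurate, and their method with restarts and the right $\mu$ is optimal among local
methods up to a logarithmic factor at any small fixed accuracy. The results are
worst-case over graphs and data. They leave open the case $J>N$ and the exponent
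for particular graphs such as grids.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma~\ref{lem:wit}}

After a permutation, $\Sigma$ is block diagonal with irreducible blocks, and
$\cP(\Sigma)$ is the intersection of the sets $\cP$ of the blocks.

Within one block, any nonzero $w\ge0$ that satisfies~\eqref{eq:acc} is strictly
positive. Otherwise there are $i,j$ with $w_i=0<w_j$ and $\Sigma_{ij}\ne0$. At
$x=\mathbf e_j+s\mathbf e_i$, the sum in~\eqref{eq:acc} equals
$w_j(\Sigma_{jj}+s\Sigma_{ij})$, which is negative for a suitable $s$. We may
therefore let the weights of a block range over the closed probability simplex. By
compactness, the set $\cP$ of each block is closed. Hence $p_*\in\cP(\Sigma)$.

There are a block and a sequence $p_n\downarrow p_*$ lying outside the set $\cP$ of
that block. Working in this block, let $\mathcal M_n$ be the convex hull of the
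vectors $(\varphi_{p_n}(x_j)(\Sigma x)_j)_j$ with $\|x\|_2=1$. It is compact, and
$\min_{v\in\mathcal M_n}\langle w,v\rangle<0$ for every $w$ in the simplex. By the
minimax theorem, $\mathcal M_n$ contains a vector with no positive coordinate. By
Carath\'eodory's theorem, it is a convex combination of the vectors associated with
$J+1$ unit vectors $x^a$, with coefficients $\alpha_a$. Pass to a subsequence on
which all $x^a$ and $\alpha_a$ converge. In the limit, replace $x^a$ by
$\alpha_a^{1/p_*}x^a$, discard zero vectors, and pad with zeros outside the block.
This gives~\eqref{eq:wit}.

If $p_*=2$, summing~\eqref{eq:wit} over $j$ gives $\sum_a(x^a)^T\Sigma x^a\le0$,
which contradicts $\sigma>0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $B=\hB_0(Z)$ and $B'=\hB_\mu(Z')$, with matrices $A$ and $A'$ as
in~\eqref{eq:kkt}. For $\Delta=B'-B$ we have
\begin{equation}\label{eq:diff}
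\Sigma\Delta+(A'-A)C^T=Z'-Z.
\end{equation}
Let $a,a',u,u'$ be corresponding entries of $A,A',BC,B'C$. Then
$a\in\operatorname{Sign}(u)$ and $a'\in\operatorname{Sign}(u'-\mu a')$. Since
$\operatorname{Sign}$ is monotone,
\begin{equation}\label{eq:mono}
(a'-a)(u'-u)\ge\mu a'(a'-a)\ge-\mu/4.
\end{equation}
Put $\chi_k=\max\{0,1-\dist(k,k_0)/t\}$, or $\chi_k=1$ if $t=\infty$. Let
$U_{jk}=\chi_k\Delta_{jk}$. It suffices to bound $\|U\|_\infty$.

\paragraph{Step 1: the test functions.}
Scale the weights in~\eqref{eq:acc} so that $\max_jw_j=1$, and let
$w_0=\min_jw_j$. Fix $T>0$. For each $j$, every real $u$ has a unique
representation $u=y+T^{2-p}w_j\varphi_p(y)$. Define $\psi_j(u)=w_j\varphi_p(y)$.
This function is odd and continuously differentiable. Since $|y|\le|u|$ and
$0<dy/du\le1$,
\begin{equation}\label{eq:psi}
|\psi_j(u)|\le|u|^{p-1},\qquad 0\le\psi_j'(u)\le(p-1)|u|^{p-2}.
\end{equation}
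If $|u|\ge2T$, then $|y|\ge T$, and so $|\psi_j(u)|\ge w_0T^{p-1}$.

For $x\in\R^J$ write $\psi(x)=(\psi_j(x_j))_j$, so that $x=y+T^{2-p}\psi(x)$ with
$y\in\R^J$. Applying~\eqref{eq:acc} to $y$ gives
\[
\psi(x)^T\Sigma x=\psi(x)^T\Sigma y+T^{2-p}\psi(x)^T\Sigma\psi(x)
\ge\sigma T^{2-p}\|\psi(x)\|_2^2.
\]
Define $\Psi_{jk}=\chi_k\psi_j(U_{jk})$. Then
\begin{equation}\label{eq:coer}
\langle\Psi,\Sigma\Delta\rangle=\sum_k\psi(U_k)^T\Sigma U_k
\ge\sigma w_0^2\,T^p\,\#\{(j,k):|U_{jk}|\ge2T\}.
\end{equation}

\paragraph{Step 2: the penalty term.}
Fix a row $j$ and put $\Phi(\chi,u)=\chi\psi_j(\chi u)$. This function is odd in
$u$, and $\Psi_{jk}=\Phi(\chi_k,\Delta_{jk})$. For $0\le\chi\le1$,
\eqref{eq:psi} gives
\[
|\partial_\chi\Phi|\le p|\chi u|^{p-1},\qquad
0\le\partial_u\Phi\le(p-1)|\chi u|^{p-2}.
\]
Consider an edge $e=(m,l)$ with $s=\sign(r_e)$. Multiplying its column in $C$, $A$
and $A'$ by $-s$ exchanges $m$ and $l$, so we may assume $\chi_l\le\chi_m$. Write
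\[
(\Psi C)_{je}=\gamma|r_e|\big[\Phi(\chi_m,\Delta_{jm})-\Phi(\chi_l,\Delta_{jm})\big]
+\gamma|r_e|\big[\Phi(\chi_l,\Delta_{jm})-\Phi(\chi_l,s\Delta_{jl})\big].
\]
Since $\chi_m-\chi_l\le1/t$, the first term has absolute value at most
$(p\gamma/t)|U_{jm}|^{p-1}$. By the mean value theorem, the second equals
$\theta\,(\Delta C)_{je}$ with
$0\le\theta\le(p-1)(|U_{jm}|^{p-2}+|U_{jl}|^{p-2})$. Using~\eqref{eq:mono} and
$\|A'-A\|_\infty\le2$, we obtain
\[
(A'-A)_{je}(\Psi C)_{je}\ge-\frac{2p\gamma}{t}|U_{jm}|^{p-1}
-\frac{(p-1)\mu}{4}\big(|U_{jm}|^{p-2}+|U_{jl}|^{p-2}\big).
\]
For the lasso column of task $k$, we have
$\lambda\Psi_{jk}=\theta\lambda\Delta_{jk}$ with
$0\le\theta\le(p-1)|U_{jk}|^{p-2}$. Its contribution is therefore at least
$-(p-1)\mu|U_{jk}|^{p-2}/4$.

Now take the inner product of~\eqref{eq:diff} with $\Psi$. Since $\Psi$ vanishes
beyond distance $t$ from $k_0$,
\begin{equation}\label{eq:test}
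\langle\Psi,\Sigma\Delta\rangle\le
b_1\sum_{j,k}|U_{jk}|^{p-1}+b_2\sum_{j,k}|U_{jk}|^{p-2},
\end{equation}
where $b_1=\eta+2p\gamma d/t$ and $b_2=(p-1)(d+1)\mu/4$.

\paragraph{Step 3: the choice of $T$.}
Let $u_1\ge\dots\ge u_{JK}$ be the absolute values of the entries of $U$, and let
$W=\max_ii^{1/p}u_i$. We may assume $W>0$. Take $T=u_i/2$ for an index $i$ that
attains the maximum. Then the right side of~\eqref{eq:coer} is at least
$\sigma w_0^22^{-p}W^p$. For $\ell=1,2$,
\[
\sum_iu_i^{p-\ell}\le W^{p-\ell}\sum_{i\le JK}i^{\ell/p-1}
\le p\,W^{p-\ell}(JK)^{\ell/p}.
\]
Substituting into~\eqref{eq:test} gives
\[
\sigma w_0^22^{-p}W^2\le p\,b_1(JK)^{1/p}W+p\,b_2(JK)^{2/p}.
\]
Hence $\|U\|_\infty\le W=O\big(K^{1/p}(b_1+\sqrt{b_2})\big)$, with a constant that
depends only on $\Sigma$ and $p$. \qed

\subsection{Proof of Lemma~\ref{lem:amp}}

Implied constants depend only on $\Sigma$ and the fixed vectors $x^a$ of
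Lemma~\ref{lem:wit}. The vertices are the triples $(a,i,\pm)$ with $1\le a\le\nu$
and $1\le i\le n$. We call $a$ the type of the vertex. The column of $\Delta$ at
$(a,i,\pm)$ is $\pm i^{-1/p}x^a$. This gives (i), since $x^1\ne0$. Join each mirror
pair $(a,i,+)$, $(a,i,-)$ by an edge.

We define the flow one row at a time, adding edges as needed. An edge carries no
flow in a row that does not use it, and an edge requested by several rows is added
only once. Fix a row $j$.

\paragraph{Step 1: the mirror edges.}
If $x^a_j=0$, send $-i^{-1/p}(\Sigma x^a)_j$ from $(a,i,+)$ to $(a,i,-)$. Both
heights are zero, so this is downhill, and it makes both residuals zero. Call the
other types \emph{active}. If there are none, the row is finished.

In a pair of active type, call the vertex of positive height \emph{upper} and the
other \emph{lower}. Let $g_a=-\sign(x^a_j)(\Sigma x^a)_j$. The entry of
$\Sigma\Delta$ at the upper vertex is $-g_ai^{-1/p}$. By~\eqref{eq:wit},
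$\sum_a|x^a_j|^{p-1}g_a\ge0$, with the sum over active types. Choose $g'_a\le g_a$
such that
\begin{equation}\label{eq:bal}
\sum_a|x^a_j|^{p-1}g'_a=0.
\end{equation}
Send $(g_a-g'_a)i^{-1/p}\ge0$ from the upper vertex to the lower one. The residual
is now $-g'_ai^{-1/p}$ at the upper vertex, and its negative at the lower one.

\paragraph{Step 2: the partial sums.}
Let $\xi=\max_a|x^a_j|$. List the upper vertices of height at least $\xi n^{-1/p}$
as $v_1,\dots,v_L$, in nonincreasing order of height. Note that $L\ge1$. Let $P_s$
be the sum of $g'_ai^{-1/p}$ over $v_1,\dots,v_s$. We claim that
\[
|P_s|\le M_0:=2\sum_a|g'_a|.
\]
Let $h$ be the height of $v_s$, and put $y_a=(|x^a_j|/h)^p\le n$. The vertices of
type $a$ among $v_1,\dots,v_s$ include all those with $i<y_a$ and none with
$i>y_a$. They are therefore those with $i\le n_a$, for an integer
$n_a\in[y_a-1,y_a]$. With $q=1-1/p>1/2$, comparison with an integral gives
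\[
\frac{y_a^q}{q}-2\le\frac{(n_a+1)^q-1}{q}\le\sum_{i\le n_a}i^{-1/p}
\le\frac{y_a^q}{q}.
\]
Since $y_a^q=h^{1-p}|x^a_j|^{p-1}$, the main terms of $P_s$ cancel
by~\eqref{eq:bal}. This proves the claim.

\paragraph{Step 3: the sorted path.}
Write $\bar v$ for the mirror image of $v$. For $s<L$, send $M_0+P_s$ from $v_s$ to
$v_{s+1}$, and the same amount from $\bar v_{s+1}$ to $\bar v_s$. Send a further
$M_0+P_L$ from $v_L$ to $\bar v_L$. These amounts lie in $[0,2M_0]$, so the flow is
bounded and downhill. The residual becomes $M_0$ at $v_1$, $-M_0$ at $\bar v_1$,
and zero at all other $v_s$ and $\bar v_s$. These two entries form row $j$ of
$\Rt$, which gives (ii).

The remaining residuals form row $j$ of $\Rb$. They equal $\mp g'_ai^{-1/p}$ and
occur at active pairs with $|x^a_j|i^{-1/p}<\xi n^{-1/p}$. At such a pair, the
heights and the residuals are all $O(n^{-1/p})$. This gives (iii).

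Each row adds at most two edges at a vertex, so the maximum degree is at most
$2J+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $p=p_*$, and take the amplifier with $n=\lfloor K/(14\nu)\rfloor$. We will use
at most $14\nu n$ vertices. The remaining tasks are isolated and have height zero.
Since $p>2$, we can fix an integer $i_0$ with $i_0^{1/2-1/p}\ge2M^2/\sigma$. Put
$c_1=i_0^{-1/p}/(2M)$, and take $K_0$ large enough that $n\ge i_0$.

\paragraph{Step 1: removing the top source.}
Suppose that $(\Delta,F)$ has been extended to a larger graph, with residual
$\Rt+R'$, where $\Rt$ is padded with zeros. Suppose also that $(b\Delta,bF)$
satisfies the hypotheses of Lemma~\ref{lem:real} for some $b>0$. That lemma gives
$Z$ with $\hB_0(Z)=0$ and $\hB_\mu(Z+b\Rt+bR')=b\Delta$. By~\eqref{eq:l2},
\[
\|\hB_\mu(Z+bR')-b\Delta\|_F\le bM/\sigma.
\]
By Lemma~\ref{lem:amp}(i), $i_0$ entries of $b\Delta$ on the amplifier have
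absolute value at least $2c_1b$. One of them changes by at most
$bM/(\sigma\sqrt{i_0})\le c_1b$. Therefore
\begin{equation}\label{eq:big}
\|\hB_\mu(Z+bR')_{k_0}\|_\infty\ge c_1b
\quad\text{for some amplifier vertex }k_0.
\end{equation}

\paragraph{Step 2: proof of (b).}
Take $\mu=0$, $R'=\Rb$ and $b=\min\{\gamma/2,\eta n^{1/p}\}/M$. Then
$\|bF\|_\infty\le\gamma/2$ and $\|bR'\|_\infty\le\min\{\eta,\gamma/2\}$. The claim
follows from~\eqref{eq:big} with $Z'=Z+bR'$.

\paragraph{Step 3: cancelling the bottom source.}
Let $t\le n$ be a positive integer. Divide the mirror pairs into
$\lceil\nu n/t\rceil$ groups of at most $t$ pairs. For each group, add a new path
$z_1,\dots,z_{6t}$. Join each vertex of the group to its own \emph{high neighbor}
among $z_1,\dots,z_{2t}$, and to its own \emph{low neighbor} among
$z_{4t+1},\dots,z_{6t}$. The graph now has at most $8\nu n+6t\le14\nu n$ vertices
and maximum degree at most $2J+3$.

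Give $z_s$ the height $Mn^{-1/p}\omega_s$ in every row. The profile
$\omega_s\in[-1,1]$ is chosen below. It will satisfy $\omega_s=1$ for $s\le2t$ and
$\omega_{6t+1-s}=-\omega_s$ for all $s$.

If $\Rb_{jk}>0$, send this amount in row $j$ to $k$ from its high neighbor. If
$\Rb_{jk}<0$, send $|\Rb_{jk}|$ from $k$ to its low neighbor. By
Lemma~\ref{lem:amp}(iii) these flows are downhill. They move $\Rb$ onto the new
paths. Including its own entry of $\Sigma\Delta$, each $z_s$ now has residual
$O(n^{-1/p})$ in each row. On each path these residuals sum to zero, by
Lemma~\ref{lem:amp}(iii) and the antisymmetry of $\omega$.

Finally, send from $z_s$ to $z_{s+1}$ the negative of the sum of the residuals at
$z_1,\dots,z_s$. This cancels every residual except $\Rt$. The resulting flow
satisfies $\|F\|_\infty\le M'\max\{1,tn^{-1/p}\}$, where $M'\ge M$ depends only on
$\Sigma$. It is downhill except possibly on path edges with
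$\omega_s\ne\omega_{s+1}$. Set
\[
b=\frac{\gamma}{2M'}\min\{1,\ n^{1/p}/t\},
\]
so that $\|bF\|_\infty\le\gamma/2$.

\paragraph{Step 4: proof of (c).}
For small $c$, the assumption $t\le cK$ gives $t\le n$. Take $\mu=0$, with
$\omega_s=1$ for $s\le3t$ and $\omega_s=-1$ otherwise. On each path, reset the flow
on the edge $z_{3t}z_{3t+1}$ to zero. The flow is then downhill everywhere. The new
residual $R'$ is supported on the vertices $z_{3t}$ and $z_{3t+1}$, and
$\|bR'\|_\infty\le\gamma/2$. These vertices are at distance at least $t+1$ from the
amplifier. The claim follows from~\eqref{eq:big} with $Z'=Z+bR'$.

\paragraph{Step 5: proof of (a).}
Take $t=\lceil\gamma/\sqrt\mu\rceil\le cK+1$, which is at most $n$ for small $c$ and
large $K_0$. Let $\omega$ decrease linearly from $\omega_{2t}=1$ to
$\omega_{4t+1}=-1$. Its increments have absolute value at most $1/t$. On every path
edge, therefore,
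\[
\gamma\,|(b\Delta H)_{je}|\le\frac{\gamma bMn^{-1/p}}{t}
\le\frac{\gamma^2}{2t^2}\le\frac\mu2.
\]
Lemma~\ref{lem:real} applies, and~\eqref{eq:big} holds with $R'=0$. If
$\mu\le\gamma^2$, then $t\le2\gamma/\sqrt\mu$; otherwise $t=1$. In both cases
$b\ge\min\{\gamma,\sqrt\mu\,n^{1/p}\}/(4M')$, which proves (a).

In all three parts $\|Z\|_\infty\le\lambda+(2J+3)\gamma$, and in (b) and (c) we have
$\|Z'-Z\|_\infty\le\gamma/2$. This gives the bound on the data. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}

(a) Take $\mu=\delta^2K^{-2/p}/(4\kappa^2d)$. Theorem~\ref{thm:upper} gives
$\|\hB_\mu(Z)-\hB_0(Z)\|_\infty\le\delta/2$. The smoothed objective is
$\sigma$-strongly convex. By~\cite[Theorem 1 and Lemma 2]{Chen10}, its gradient is
Lipschitz with constant
\[
L=\lambda_{\max}(\Sigma)+(\lambda^2+2\gamma^2d)/\mu.
\]
When the accelerated method is centered at a starting point $B^{(0)}$, its $s$-th
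iterate has objective error at most $2L\|B^{(0)}-\hB_\mu(Z)\|_F^2/s^2$; see
\cite[Theorem 2]{Nesterov05} or \cite[Lemma 3]{Chen10}. By strong convexity,
$s=\lceil4\sqrt{L/\sigma}\rceil=O(K^{1/p}/\delta)$ iterations halve the Frobenius
distance to $\hB_\mu(Z)$. Start at zero and restart after each such run. Since
$\hB_\mu(0)=0$, \eqref{eq:l2} bounds the initial distance by
$\|Z\|_F/\sigma=O(\sqrt K)$. After $O(\log(2K/\delta))$ runs it is at most
$\delta/2$.

(b) Suppose a $t$-local algorithm succeeds, with $t\le cK$. Its output at $k_0$ has
the same distribution on the two instances of Theorem~\ref{thm:lower}(c). Two
events of probability greater than $1/2$ intersect, so some vector is within
$\delta$ of both $0$ and $\hB_0(Z')_{k_0}$. Hence
$c\gamma\min\{1,K^{1/p_*}/t\}\le2\delta$. Since $2\delta<c\gamma$, this forces
$t\ge c\gamma K^{1/p_*}/(2\delta)$.

Conversely, let each task replace the data beyond distance $t$ by zero, solve
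GFlasso exactly, and report its own column. By Theorem~\ref{thm:upper}, the error
is at most $\kappa\gamma dK^{1/p_*}/t$. It is zero if $t\ge K$, since each task
then sees its whole component. \qed

\subsection{Proof of Proposition~\ref{prop:sdd}}

Suppose that $h$ exists. Take $w_j=h_j^{2-p}$ and write $x_j=h_jy_j$. The sum
in~\eqref{eq:acc} becomes $\sum_{i,j}\Sigma_{ij}h_ih_j\varphi_p(y_j)y_i$. By symmetry
of $\Sigma$ and the inequality
$|y_j|^{p-1}|y_i|+|y_i|^{p-1}|y_j|\le|y_i|^p+|y_j|^p$, it is at least
\[
\sum_jh_j\Big(\Sigma_{jj}h_j-\sum_{i\ne j}|\Sigma_{ij}|h_i\Big)|y_j|^p\ge0.
\]
Thus every $p\ge2$ lies in $\cP(\Sigma)$.

Now suppose that no such $h$ exists. Then none exists for some irreducible block,
and we restrict attention to that block. By the Perron--Frobenius theorem, the
matrix with diagonal entries $\Sigma_{jj}$ and off-diagonal entries
$-|\Sigma_{ij}|$ has a positive eigenvector $h$. Its eigenvalue must be negative.
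So there are $\theta\in(0,1)$ and $\epsilon>0$ with
\[
\Sigma_{jj}h_j-\theta\sum_{i\ne j}|\Sigma_{ij}|h_i\le-\epsilon
\quad\text{for all }j.
\]
Given $p$ and $w$, choose $j$ to maximize $w_jh_j^{p-1}$. Set $x_j=h_j$, and
$x_i=-\theta\sign(\Sigma_{ij})h_i$ for $i\ne j$. The sum in~\eqref{eq:acc} is at most
$w_jh_j^{p-1}(-\epsilon+\theta^{p-1}\|\Sigma x\|_1)$. There are only finitely many
choices of $x$, so this is negative for all large $p$, uniformly in $w$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Rescale so that $\Sigma=X^TX/N$. With probability at least $1-2e^{-J/2}$, all
singular values of $X$ lie within $2\sqrt J$ of
$\sqrt N$~\cite[Theorem II.13]{DS01}. Given the $j$-th column of $X$, the entries
$\Sigma_{ij}$ with $i\ne j$ are independent $\mathcal N(0,\Sigma_{jj}/N)$ variables.
A sum of $J-1$ independent absolute standard Gaussians lies in $[J/2,J]$ with
probability $1-e^{-\Omega(J)}$. So, with probability tending to one,
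\[
\|\Sigma-I\|_{2\to2}=O(\sqrt{J/N})\le1,\qquad
\frac{J}{3\sqrt N}\le\sum_{i\ne j}|\Sigma_{ij}|\le\frac{2J}{\sqrt N}
\quad\text{for all }j.
\]
We work on this event.

First fix a finite $p\ge2$ with $1/p>1-1/(2\alpha)$. By the Riesz--Thorin theorem,
\[
\|\Sigma-I\|_{p\to p}\le
\|\Sigma-I\|_{2\to2}^{2/p}\,\|\Sigma-I\|_{\infty\to\infty}^{1-2/p}
=O(J^{1-1/p}N^{-1/2})\to0.
\]
Once this norm is at most one, H\"older's inequality gives~\eqref{eq:acc} with equal
weights. Hence $p_*\ge p$. This completes the proof for $\alpha\le1/2$.

Now let $\alpha>1/2$, and fix $p$ with $0<1/p<1-1/(2\alpha)$. Put
$\theta=9\sqrt N/J$. For large $N$ we have $\theta<1$, $\theta\sqrt J\ge1$ and
$4J\theta^p<1$. Consider any $p'\ge p$ and any weights, scaled so that the largest
is $w_j=1$. Set $x_j=1$, and $x_i=-\theta\sign(\Sigma_{ij})$ for $i\ne j$. The
$j$-th term of~\eqref{eq:acc} at exponent $p'$ is $(\Sigma x)_j\le2-3=-1$. The other
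terms sum to at most
\[
\theta^{p'-1}\sqrt J\,\|\Sigma x\|_2
\le2\theta^{p-1}\sqrt J\,(1+\theta\sqrt J)\le4J\theta^p<1.
\]
So no $p'\ge p$ lies in $\cP(\Sigma)$, and $p_*\le p$. \qed

\end{document}
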